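# Cheat-Proof Two-Agent Interactions Using Zero-Rate Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moraffah and Sankar showed that two agents with correlated data can lower the leakage of their private features by interacting. Their guarantee assumes that the agent from whom a feature is hidden follows the mechanism. This paper asks how much of the benefit remains when that agent may cheat. We show that all of it remains, with no additional rounds, if each private feature is generated from its owner's public data, and also for arbitrary features under almost every distribution of the public data. No keys, trusted setup or computational assumptions are used. The main tool is a non-interactive certificate of vanishing rate, by which an agent proves that its message has the prescribed joint type with its undisclosed posterior beliefs. We also (i) determine exactly which public-data distributions make cheating useless for all features and distortion measures; (ii) give a single-letter formula, valid for every source, when only one agent's data are to be shared and protected; and (iii) exhibit a source for which certificates guarantee vanishing leakage, while no memoryless mechanism improves on one-shot sharing.

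**Index Terms:** Interactive privacy, malicious agents, leakage-distortion region, scoring rules.

## I. Introduction

Suppose that two competing grid operators exchange measurements, and that each wants to hide its internal state from the other. Interaction helps for a simple reason. If the second operator first describes what it already knows, the first can choose a release that is useful but harmless in combination with that knowledge. The description, however, comes from the very party against whom privacy is sought. By misreporting, that party can obtain a release that was designed to be safe for someone else.

Moraffah and Sankar [1] formalized such exchanges as $K$-round privacy mechanisms, with leakage evaluated when both agents behave as prescribed. A one-shot mechanism needs no such assumption, because the recipient has no influence on what it receives. An interactive mechanism does need it. In the example of [1] showing that interaction helps, a simple lie raises the leakage above the one-shot value (Section II-B). In other examples the lie cannot be detected by any statistical test (Section V).

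We therefore ask: *which leakage-distortion tuples can be guaranteed in $K$ rounds against an agent that deviates arbitrarily?*

### A. Related Work

The model of [1] combines the utility-privacy tradeoff of [2] with interactive source coding [3]. Like the work on secure computation in [4], it treats the agents as honest but curious. Belmega, Sankar and Poor [5] consider selfish agents, but study their incentives to share data.

In cryptography, protocols for honest agents are upgraded by proving each message correct [6]. Round-efficient versions use random oracles or pre-distributed oblivious-transfer correlations [7]. These give simulation-based security, which is stronger than a bound on the leakage rate, but they use resources that our agents do not have.

The closest work concerns verification from correlated data. Fitzi, Wolf and Wullschleger [8] showed that a joint typicality test lets a receiver verify the sender's minimal sufficient statistic for the receiver's data. Extensions to several senders appear in [9], [10]. In these schemes the sender discloses the statistic, which is what a privacy-constrained agent cannot afford to do. Disclosing it only at random positions is the obvious remedy. But the positions must be chosen after the message is fixed, and this adds a challenge and a response.

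Our certificate has vanishing rate and needs no challenge. It builds on two known ideas: the quotas of Jackson and Sonnenschein [11], and the elicitation of a mean by a convex score, due to Savage [12].

### B. Our Contributions

In Section II we attach certificates to an arbitrary mechanism. They limit every cheater, up to $O(n^{-\theta})$ bits per symbol for some $\theta>0$, to the leakage of deviations that preserve the joint law of its beliefs and the transcript. In Section III we solve the one-sided problem. In Section IV we show that cheating leaves the $K$-round region unchanged under a mild condition, and we identify exactly the public-data distributions for which this always holds. To our knowledge, no earlier result gives such a round-preserving guarantee from the correlation of the data alone. Section V separates certified mechanisms from memoryless ones.

*Notation:* Information is in bits, $h_b$ is the binary entropy function, and $\|\cdot\|$ is the $\ell_1$ norm. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on the source, the distortion measures and the base mechanism defined below. They never depend on the cheater.

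## II. System Model and Certified Mechanism

Let $(X_{1i},Y_{1i},X_{2i},Y_{2i})$, $1\le i\le n$, be i.i.d. with law $P$ on finite alphabets. Every letter of $\mathcal X_1$ and $\mathcal X_2$ has positive probability. Agent A observes $X_1^n$ and agent B observes $X_2^n$. As in [1], the private features $Y_1^n,Y_2^n$ are latent and are observed by neither agent. The agents speak alternately for $K$ rounds in a fixed order. We write $\mathcal A$ and $\mathcal B$ for their sets of rounds.

An *$(n,K)$ mechanism* specifies for each round a random map from the speaker's data and the earlier messages to a finite message set. These maps are defined for all arguments. With $M$ denoting the transcript, the mechanism also specifies reconstructions $\hat X_1^n=g_1(X_2^n,M)$ and $\hat X_2^n=g_2(X_1^n,M)$. The distortion measures $d_1,d_2$ are nonnegative and bounded (but see Remark 1). In an honest run, the distortions and leakages are

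$$D_j=\frac1n\sum_i\mathbb E\,d_j(X_{ji},\hat X_{ji}),\qquad L_1=\frac1nI(Y_1^n;X_2^n,M),\qquad L_2=\frac1nI(Y_2^n;X_1^n,M).$$

**Definition 1.** The *guaranteed leakage* of A is

$$\bar L_1=\sup\frac1nI(Y_1^n;X_2^n,R,M).$$

Here A is honest, and the supremum is over all strategies in which B's messages are functions of $X_2^n$, independent coins $R$, and the earlier messages. Define $\bar L_2$ symmetrically. The region $\mathcal R_K$ is the closure of the set of tuples that are coordinatewise at least $(L_1,L_2,D_1,D_2)$ for some $n$ and some $(n,K)$ mechanism. The *guaranteed region* $\bar{\mathcal R}_K$ is defined in the same way from $(\bar L_1,\bar L_2,D_1,D_2)$.

Clearly $\bar{\mathcal R}_K\subseteq\mathcal R_K$. Distortion is measured in honest runs, because a cheater can always stay silent. Both regions are operational, and we do not use the single-letter description in [1, Theorem 1].

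A *base mechanism* is a $(1,K)$ mechanism. Denote its messages by $U_1,\dots,U_K$ and its random maps by $W_1,\dots,W_K$. For a history $h=(u_1,\dots,u_k)$, put

$$a_h(x_1)=\prod_{j\in\mathcal A,\ j\le k}W_j(u_j|x_1,u^{j-1}),\qquad \bar a_h(x_2)=\mathbb E[a_h(X_1)\mid X_2=x_2].$$

Call $(x_2,h)$ *reachable* if $\bar a_h(x_2)>0$. The *belief* of B at a reachable pair is the distribution

$$\pi(x_2,h):\quad x_1\mapsto P(x_1|x_2)\,a_h(x_1)/\bar a_h(x_2). \tag{1}$$

If A is honest, this is B's posterior whatever strategy B uses, since B's own factors cancel in Bayes' rule. In particular, B's messages do not change its belief. Let $p_k$ be the law of $(\pi(X_2,U^k),U^k)$ in an honest run.

**Definition 2.** A strategy $\{\tilde W_k(u_k|x_2,u^{k-1})\}_{k\in\mathcal B}$ is *belief-preserving* if, against an honest A, the pair $(\pi(X_2,U^k),U^k)$ has law $p_k$ for every $k$. Let $\Lambda_1$ be the supremum of $I(Y_1;X_2,U^K)$ over such strategies. Define $\Lambda_2$ symmetrically.

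**Theorem 1.** *For every base mechanism, with distortions $D_1,D_2$, there is $\theta>0$ with the following property. For all large $n$ there is an $(n,K)$ mechanism with distortions at most $D_j+O(n^{-\theta})$ and*

$$\bar L_j\le\Lambda_j+O(n^{-\theta}),\qquad j=1,2.$$

*It runs the base mechanism position by position and adds $O(n^{1-\theta})$ bits to the messages.*

*Proof:* The mechanism is described in Section II-A and analyzed in the Appendix. ∎

**Corollary 1.** *View each $(N,K)$ mechanism as a base mechanism for the source $P^N$. Then $\bar{\mathcal R}_K$ is the closure of the set of tuples that are at least $(\Lambda_1/N,\Lambda_2/N,D_1,D_2)$ for some $N$ and some such mechanism.*

*Proof:* Theorem 1 gives one inclusion. The other holds because a cheater may use any belief-preserving strategy, so $\Lambda_j\le N\bar L_j$. ∎

### A. The Certificate

We describe a round $k\in\mathcal B$. The rounds of A are symmetric.

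Let $\mathcal P$ be the finite set of B's beliefs at all reachable pairs. Let $s$ bound the size of this set and of the corresponding set for A. Choose $v:\mathcal X_1\to(0,1]$ so that the means $v_\pi=\sum_x\pi(x)v(x)$, $\pi\in\mathcal P$, are distinct. This only requires avoiding finitely many hyperplanes. For a large integer $m$, set

$$b=6s+7,\qquad m_k=m^{b^{K-k}},\qquad \delta_k=m_k^{-1/3}\quad(0\le k\le K),\qquad n=m_0. \tag{2}$$

Other block lengths are handled at the end of the Appendix.

In round $k$, B applies $W_k$ independently at each position and sends the results. Position $i$ now has a public history $H_{k,i}$ of length $k$. Cut the positions into consecutive segments of length $m_k$. A *cell* is the possibly empty set of positions in a given segment that have a given history.

In the same message, B sends its *certificate*. For each cell $c$ and each $\pi\in\mathcal P$, this lists the number $r_c(\pi)\in\{0,\dots,m_k\}$ of positions in $c$ at which B's belief is $\pi$. If a belief is undefined because A has cheated, B uses an arbitrary element of $\mathcal P$.

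Let $\hat p_k(\pi,h)$ be $1/n$ times the sum of $r_c(\pi)$ over the cells with history $h$. Using its own data, A computes the scores

$$S_c=\sum_{t=1}^s\left(\frac{\prod_{i\in c}\big(1+t\,v(X_{1i})/m_k\big)}{\prod_{\pi\in\mathcal P}\big(1+t\,v_\pi/m_k\big)^{r_c(\pi)}}-1\right). \tag{3}$$

It accepts the message if all three of the following tests pass:

- **(T1)** $\sum_\pi r_c(\pi)=|c|$ for every cell $c$.
- **(T2)** $\|\hat p_k-p_k\|\le\delta_{k-1}$.
- **(T3)** $\sum_cS_c\le n\delta_{k-1}$.

An agent that rejects a message, or receives the symbol $\perp$, *halts*. It sends $\perp$ from then on and outputs a fixed reconstruction. An agent that never halts applies the base reconstruction at each position.

The idea is as follows. Given B's knowledge, each fraction in (3) has mean $e^{\Delta}$, where $\Delta$ is linear in the error of the reported counts. B can move beliefs between cells, but it cannot change how many of each kind it holds. By (T2), the values $\Delta$ therefore sum to nearly zero. By (T3), the values $e^\Delta-1$ have a small sum as well. Strict convexity of the exponential then forces almost every cell to be reported exactly.

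### B. Cheating Increases Leakage: Illustration

In [1, Section II-C], $X_1$ is a uniform bit, and $X_2$ and $Y_1$ are copies of it with independent errors of probability $p$. B sends $U_1$, a copy of $X_2$ with error probability $\alpha$. If $U_1=X_1$, A reveals $X_1$ with probability $\bar\beta=1-\beta$. In all other cases A sends an erasure.

Write $x*y=x(1-y)+y(1-x)$. Given $(X_2,U_1)$, let $z$ be the probability that $U_1=X_1$. The reply then leaks

$$f(z)=h_b(p*z)-z\bar\beta\,h_b(p)-(1-z\bar\beta)\,h_b\Big(p*\frac{z\beta}{1-z\bar\beta}\Big)$$

additional bits about $Y_1$. Take the values $p=0.03$, $\alpha=0.35$, $\beta=0.55$ used in [1].

- An honest B gains $(1-\alpha)f(1-p)+\alpha f(p)\approx0.024$ bits.
- One-shot erasure at the same erasure rate gives away about $0.036$ bits.
- A cheater who sends $U_1=1-X_2$ gains $f(p)\approx0.053$ bits.

Without verification, interaction therefore leaves A worse off than one-shot sharing.

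## III. One-Sided Privacy: A Single-Letter Formula

In this section $Y_2$ is constant and $d_2=0$. Let $\mathcal V$ be the set of channels $V(\tilde x_2|x_2)$ whose output satisfies $(X_1,\tilde X_2)\sim P_{X_1X_2}$. For $V\in\mathcal V$ and a channel $W(\hat x_1|x_1,\tilde x_2)$ into a finite reconstruction alphabet, consider the law

$$P(x_1,y_1,x_2)\,V(\tilde x_2|x_2)\,W(\hat x_1|x_1,\tilde x_2).$$

Under this law, $\mathbb E\,d_1(X_1,\hat X_1)$ does not depend on $V$.

**Theorem 2.** *For every $K$, the coordinates $(L_1,D_1)$ of each tuple in $\bar{\mathcal R}_K$ satisfy*

$$D_1\ge\mathbb E\,d_1(X_1,\hat X_1),\qquad L_1\ge\max_{V\in\mathcal V}I(Y_1;X_2,\tilde X_2,\hat X_1) \tag{4}$$

*for some $W$. Conversely, (4) implies $(L_1,0,D_1,0)\in\bar{\mathcal R}_K$ whenever some round of B is followed by a round of A.*

*Proof:* For achievability, let B send $U=X_2$ and let A reply with $\hat X_1\sim W(\cdot|X_1,U)$. All other rounds carry a constant. The joint law of B's belief and $U$ determines the law of $(X_1,U)$. Every belief-preserving strategy is therefore a channel in $\mathcal V$, and Theorem 1 applies. (Since B discloses its data here, a typicality test as in [8] is a natural alternative to the certificate.)

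For the converse, fix an $(n,K)$ mechanism. Let $W^{(i)}$ be the honest conditional law of $\hat X_{1i}$ given $(X_{1i},X_{2i})$. The average $W=\frac1n\sum_iW^{(i)}$ has the same distortion as the mechanism.

Given $V\in\mathcal V$, let B pass $X_2^n$ through $V$ position by position and then act honestly on the output $\tilde X_2^n$. The pair $(X_1^n,\tilde X_2^n)$ has the honest law, and the source positions are independent. Hence the law of $\hat X_{1i}$ given $(X_{1i},Y_{1i},X_{2i},\tilde X_{2i})$ is $W^{(i)}(\cdot|X_{1i},\tilde X_{2i})$. It follows that

$$\bar L_1\ge\frac1n\sum_iI(Y_{1i};X_{2i},\tilde X_{2i},\hat X_{1i})\ge I(Y_1;X_2,\tilde X_2,\hat X_1).$$

The first inequality uses the independence of the $Y_{1i}$. The second uses the convexity of mutual information in the channel. The same $W$ serves for every $V$. Finally, the set of pairs satisfying (4) for some $W$ is closed, by compactness. ∎

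## IV. When Does Cheating Help?

By Corollary 1, a cheater can profit only from distinctions in its data that its beliefs do not reflect.

**Definition 3.** Distinct letters $x,x'\in\mathcal X_2$ are *twins* if $P_{X_1|X_2=x}=P_{X_1|X_2=x'}$ and this distribution is not a point mass. They are *harmless* if also $P_{X_1Y_1|X_2=x}=P_{X_1Y_1|X_2=x'}$. The same terms apply to letters of $\mathcal X_1$, with the agents exchanged.

**Theorem 3.** *If all twins are harmless, then $\bar{\mathcal R}_K=\mathcal R_K$ for every $K$. In particular, this holds in each of the following cases:*

1. *$Y_1\leftrightarrow X_1\leftrightarrow X_2$ and $Y_2\leftrightarrow X_2\leftrightarrow X_1$ are Markov chains.*
2. *There are no twins, as is the case for Lebesgue-almost every $P_{X_1X_2}$.*

*Proof:* Take an $(N,K)$ mechanism. Mix each of its random maps with a small weight of the uniform distribution. This changes its honest leakages and distortions arbitrarily little, so we may assume that all the maps are strictly positive. By Corollary 1 and symmetry, it suffices to show that $\Lambda_1=NL_1$.

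Under any strategy of B,

$$I(Y_1^N;X_2^N,U^K)=NI(Y_1;X_2)+\mathbb E\,\ell(X_2^N,U^K),$$

where $\ell(x_2^N,h)$ is the relative entropy of the posterior of $Y_1^N$ given $(x_2^N,h)$ from its law given $x_2^N$. The posterior of $(X_1^N,Y_1^N)$ is proportional to

$$a_h(x_1^N)\prod_iP(x_{1i},y_{1i}|x_{2i}). \tag{5}$$

Since $a_h>0$, the belief and the history together determine $P_{X_1^N|X_2^N=x_2^N}$ through (1). They therefore determine each $P_{X_1|X_2=x_{2i}}$.

If this distribution is not a point mass, harmlessness shows that it determines the $i$th factor in (5). If it is a point mass, then $X_{1i}$ is a known constant. In that case $Y_{1i}$ is independent of the other positions and has the same law before and after $h$ is observed, so it contributes nothing to $\ell$.

Thus $\ell$ is a function of the belief and the history. Every belief-preserving strategy consequently has the honest leakage. ∎

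**Remark 1.** Theorem 3 also holds under log-loss, and hence for the interactive privacy funnel of [1]. Indeed, mixing each soft reconstruction with weight $\eta$ of the uniform distribution makes the loss bounded and raises it by at most $-\log(1-\eta)$.

The condition in case 2 is exactly the right one when the features are unrestricted.

**Theorem 4.** *For a distribution $P_{X_1X_2}$, the following are equivalent.*

1. *It has no twins.*
2. *For all private features, all distortion measures and all $K$, we have $\bar{\mathcal R}_K=\mathcal R_K$.*
3. *For all private features and all distortion measures, $\mathcal R_3$ lies in the closure of $\bigcup_K\bar{\mathcal R}_K$.*

*Proof:* Theorem 3 shows that 1 implies 2, and 2 clearly implies 3.

Suppose that there are twins. By symmetry we may take them to be $x,x'\in\mathcal X_2$, with common posterior $\pi$. Put $e=1-\max_{x_1}\pi(x_1)>0$. Let $Y_1=X_1$ when $X_2=x'$, and let $Y_1$ be a blank symbol otherwise. Let $d_1$ be Hamming distortion, let $Y_2$ be constant, and let $d_2=0$.

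Three rounds allow B to send $X_2$ and A then to reveal $X_1$ unless $X_2=x'$. With honest agents, this achieves

$$L_1=I(Y_1;X_2),\qquad D_1=P_{X_2}(x')\,e.$$

Now suppose that $W$ satisfies the leakage bound in (4) with this $L_1$. Let $V$ redraw letters in $\{x,x'\}$ from $P_{X_2}$ conditioned on that set, and fix all other letters. Then $V\in\mathcal V$, so $I(Y_1;\tilde X_2,\hat X_1|X_2)=0$.

Conditioning on $X_2=x'$ shows that, for each $z\in\{x,x'\}$, the law $W(\cdot|x_1,z)$ is the same for all $x_1$ in the support of $\pi$. The distortion of $W$ is therefore at least $(P_{X_2}(x)+P_{X_2}(x'))\,e>D_1$. The set defined by (4) is closed and does not depend on $K$, so statement 3 fails. ∎

## V. Illustration of Results

The lie in Section II-B could be caught by comparing $U_1$ with $X_1$ over many positions. We now give an example in which no such check works.

Let $Y_1,N_0,N_1,J$ be independent uniform bits. Let $Y_2$ be an independent Bernoulli$(p)$ bit, with $0<p<1/2$. Set

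$$X_1=(Y_1,N_0,N_1),\qquad X_2=(J,T),\qquad T=N_J\oplus Y_2.$$

Thus B holds a noisy copy of one of A's two pads, and B's secret is the noise. B must output a pair of bits $(j,z)$. The distortion $d_1$ is $0$ if $z=Y_1\oplus N_j$ and $1$ otherwise. Let $d_2=0$.

Consider the base mechanism in which B sends $J$ and A returns $Y_1\oplus N_{1-J}$. With honest agents, it has zero distortion and zero leakage on both sides. A cheater can send $1-J$ instead and learn $Y_1\oplus Y_2$, which is $1-h_b(p)$ bits about $Y_1$. This leaves the law of A's entire view unchanged, so no test can detect it. The test of [8] would require B to send $T$ as well, which reveals $Y_2$ completely.

Here B's belief determines $J$, so $\Lambda_1=0$. Also $\Lambda_2=0$, because $(X_1,J)$ is independent of $Y_2$. By Theorem 1, the same two rounds with a certificate make the distortion and both guaranteed leakages tend to zero. In effect, B only adds the number of positions with $T=1$ in each cell.

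The mechanisms evaluated in [1] cannot do this. Call a mechanism *memoryless* if it applies a base mechanism, including its reconstructions, independently at each position.

**Proposition 1.** *For this source, every one-shot mechanism, and every memoryless mechanism with any number of rounds, satisfies*

$$\bar L_1\ge\tfrac12-\tfrac12h_b\big(\min\{p+2D_1/p,\ \tfrac12\}\big).$$

*At $D_1=0$, the one-shot release of $Y_1\oplus N_0$ attains the bound.*

*Proof:* Fix a letter $x^*\in\mathcal X_2$. In the memoryless case, let B act as though its data were $x^*$ at every position. In the one-shot case, let B, for each $i$, redo its own computations with $X_{2i}$ replaced by $x^*$.

Either way, B obtains for position $i$ a pair $(\hat J,\hat Z)$. Its law given the source at that position is the honest law of $\hat X_{1i}$ given $X_{1i}$ and $X_{2i}=x^*$. Since $P(x^*|x_1)\ge p/2$ for all $x_1$, this pair is incorrect with probability $e_i\le2D_{1i}/p$, where $D_{1i}$ is the honest distortion at position $i$.

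The event $J_i=\hat J$ has probability $1/2$ and is independent of $(X_{1i},Y_{2i},\hat J,\hat Z)$. On this event, $\hat Z\oplus T_i=Y_{1i}$ except with probability at most $p+e_i$. The entropy of $Y_{1i}$ given B's view is therefore at most $\frac12+\frac12h_b(\min\{p+e_i,\frac12\})$. Summing over $i$ and using concavity proves the bound.

The release of $Y_1\oplus N_0$ leaks $1-h_b(p)$ bits when $J=0$ and nothing when $J=1$. ∎

## VI. Conclusion

The benefit of interaction found in [1] does not require trust, unless two letters give the same belief about the other agent's public data but relate differently to its private feature. Otherwise the correlation of the data enforces the mechanism, in the same number of rounds and at a vanishing cost per symbol.

Two questions remain. Our exponent $\theta$ decays exponentially in $K$, and we do not know the least possible certificate length. Also, when harmful twins are present and both agents have constraints, we have only the multi-letter description in Corollary 1.

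## Appendix: Proof of Theorem 1

We bound $\bar L_1$; the argument for $\bar L_2$ is symmetric. We use Hoeffding's inequality [13] in the following form. A sum of at most $n$ independent variables, each bounded by a constant, deviates from its mean by more than $n\delta$ with probability at most $2e^{-\Omega(n\delta^2)}$. Note that $|S_c|\le se^s$, and that under (T1) empty cells have score zero.

### A. Two Lemmas

The first lemma shows that every miscount in a cell is penalized.

**Lemma 1.** *For a nonzero $\nu\in\mathbb Z^{\mathcal P}$, put $\Delta_t=\sum_\pi\nu_\pi\ln(1+tv_\pi/\mu)$. For all large $\mu$, uniformly in $\nu$,*

$$\sum_{t=1}^s\big(e^{\Delta_t}-1-\Delta_t\big)=\Omega(\mu^{-2s}).$$

*Proof:* Expanding the logarithm gives

$$\Delta_t=\sum_{j=1}^st^j\,\frac{(-1)^{j-1}}{j\mu^j}\sum_\pi v_\pi^j\nu_\pi+O(\mu^{-s-1}\|\nu\|).$$

The Vandermonde matrices $(t^j)_{t,j}$ and $(v_\pi^j)_{j,\pi}$ are injective, because their nodes are distinct and nonzero and $|\mathcal P|\le s$. Hence $\max_t|\Delta_t|=\Omega(\mu^{-s}\|\nu\|)=\Omega(\mu^{-s})$. The function $e^z-1-z$ is nonnegative, increases away from zero, and is at least $z^2/3$ on $[-1,1]$. The claim follows. ∎

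The second lemma shows that a nearly belief-preserving type leaks little more than $\Lambda_1$. We need some notation.

For $k\in\mathcal A$, let $\omega_k(u|\pi,h)=\sum_{x_1}\pi(x_1)W_k(u|x_1,h)$. This is B's prediction of A's next symbol. The new belief is a function of $(\pi,h,u)$. So round $k$ acts on the law of belief and history through a fixed stochastic matrix $\Phi_k$, and $p_k=\Phi_kp_{k-1}$.

For a distribution $q$ on reachable pairs, let $\bar q$ be its image under $(x_2,h)\mapsto(\pi(x_2,h),h)$. If its histories have length $k-1$, put

$$(q\omega_k)(x_2,(h,u))=q(x_2,h)\,\omega_k(u|\pi(x_2,h),h).$$

The image of $q\omega_k$ is $\Phi_k\bar q$.

Finally, put $\bar a_h(x_2,y)=\mathbb E[a_h(X_1)\mid X_2=x_2,Y_1=y]$, and define

$$\rho(x_1,y|x_2,h)=\frac{P(x_1,y|x_2)\,a_h(x_1)}{\bar a_h(x_2)},\qquad \imath(y,x_2,h)=\log\frac{\bar a_h(x_2,y)}{\bar a_h(x_2)}.$$

On the support of $\rho$, the function $\imath$ takes finitely many finite values. Let $\ell(x_2,h)$ be its mean under $\rho(\cdot|x_2,h)$. Under every strategy of B, we have $I(Y_1;U^k|X_2)=\mathbb E\,\ell(X_2,U^k)$.

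**Lemma 2.** *Let $q_k$ be a distribution on reachable pairs with histories of length $k\le K$, and let $q_j$ be its marginal on $(x_2,u^j)$. Suppose that*

$$\|q_0-P_{X_2}\|\le\delta,\qquad \|q_j-q_{j-1}\omega_j\|\le\delta\ \ (j\in\mathcal A,\ j\le k),\qquad \|\bar q_j-p_j\|\le\delta\ \ (j\le k).$$

*Then $I(Y_1;X_2)+\mathbb E_{q_k}\ell\le\Lambda_1+O(\delta)$.*

*Proof:* Maximizing $\mathbb E_{q_k}\ell$ under these constraints is a bounded linear program whose right-hand side is affine in $\delta$. The honest law is feasible at $\delta=0$. The value is thus continuous and piecewise linear in $\delta\ge0$, with finitely many pieces. So it suffices to treat $\delta=0$.

Define a strategy for B as follows. In its rounds $j\le k$, B uses the conditional law $q_j(u_j|x_2,u^{j-1})$. In its later rounds, B draws $U_j$ from the honest conditional law of $U_j$ given the current belief and history.

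By induction, the first two constraints give $(X_2,U^j)\sim q_j$ for $j\le k$. The third constraint then gives the law $p_j$ to belief and history for $j\le k$, and the later rounds maintain this property. The strategy is therefore belief-preserving, and

$$I(Y_1;X_2)+\mathbb E_{q_k}\ell=I(Y_1;X_2,U^k)\le I(Y_1;X_2,U^K)\le\Lambda_1.\qquad∎$$

### B. Honest Runs

Consider the honest run with halting disabled. Its positions are i.i.d. copies of the base mechanism, and all certificates are true, so (T1) holds. Given the speaker's data and the histories, the scores are independent and have mean zero. Since $\delta_{k-1}\ge n^{-1/3}$, Hoeffding's inequality shows that some test fails with probability at most $e^{-\Omega(n^{1/3})}$. The actual run agrees with this one when no test fails. The distortions are therefore at most $D_j+e^{-\Omega(n^{1/3})}$.

### C. Concentration Against a Cheater

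Now let A be honest. Conditioning on B's coins, we may assume that B is deterministic. We may also assume that B always sends symbols and a table of counts, since any other message has the same effect on A as a table that fails (T1).

Let $\kappa=k-1$ if A first rejects the message of round $k$, and let $\kappa=K$ if A never rejects. When $\kappa\ge k-1$, let $q_k$ be the empirical distribution of the pairs $(X_{2i},H_{k,i})$.

For $k\in\mathcal B$, let $r_c^*(\pi)$ be the true number of positions in cell $c$ with $\pi(X_{2i},H_{k,i})=\pi$. Put

$$\Delta_{c,t}=\sum_\pi\big(r_c^*(\pi)-r_c(\pi)\big)\ln(1+tv_\pi/m_k).$$

Call round $k$ *regular* if the applicable conditions below hold:

$$\frac1n\sum_i\imath(Y_{1i},X_{2i},H_{k,i})\le\mathbb E_{q_k}\ell+\delta_{k-1}, \tag{6}$$

$$\|q_k-q_{k-1}\omega_k\|\le\delta_{k-1}\qquad\text{if }k\in\mathcal A, \tag{7}$$

$$\sum_{c,t}\big(e^{\Delta_{c,t}}-1\big)\le\sum_cS_c+n\delta_{k-1}\qquad\text{if }k\in\mathcal B\text{ and (T1) holds}. \tag{8}$$

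A's own certificates and halting decisions inform B, and they destroy the independence of the positions. To handle this, fix possible values $\gamma$ for all of A's certificates before round $k$. In the *frozen run* for $\gamma$, A never halts and draws its symbols as usual, but sends $\gamma$ in place of those certificates.

In a frozen run, B's messages are functions of $X_2^n$ and A's symbols. Given $X_2^n$ and the histories through round $k$, B's certificates through that round are therefore fixed, and the pairs $(X_{1i},Y_{1i})$ are independent with laws $\rho(\cdot|X_{2i},H_{k,i})$. Consequently:

- The terms on the left of (6) are independent, with means $\ell(X_{2i},H_{k,i})$.
- For $k\in\mathcal B$, the scores $S_c$ are independent, with means $\sum_t(e^{\Delta_{c,t}}-1)$.

Similarly, for $k\in\mathcal A$, given $X_2^n$ and the histories through round $k-1$, A's new symbols are independent with the laws given by $\omega_k$. By Hoeffding's inequality, round $k$ of each frozen run is irregular with probability $O(1)\,e^{-\Omega(n\delta_{k-1}^2)}$.

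Couple all the runs by using the same source and the same coins for A. If $\kappa\ge k-1$, the actual histories and B's certificates through round $k$ agree with those of one frozen run.

A certificate in round $j$ takes $\exp(O(n\log m_j/m_j))$ values, and $m_j\ge m_{k-1}$ for $j<k$. The number of frozen runs is thus

$$\exp\big(O(n\log m_{k-1}/m_{k-1})\big)=\exp\big(o(n\delta_{k-1}^2)\big).$$

Since $n\delta_{k-1}^2\ge n^{1/3}$, a union bound shows that the following event $\mathcal E$ has probability $1-e^{-\Omega(n^{1/3})}$:

$$\|q_0-P_{X_2}\|\le\delta_0,\quad\text{and every round }k\le\kappa\text{ is regular}.$$

### D. Accepted Messages Preserve Beliefs

We show by induction that, on $\mathcal E$,

$$\|\bar q_k-p_k\|\le\delta_k\qquad(0\le k\le\kappa). \tag{9}$$

The case $k=0$ is immediate. For $k\in\mathcal A$, stochastic matrices contract the $\ell_1$ norm, so (7) gives

$$\|\bar q_k-p_k\|\le\delta_{k-1}+\|\Phi_k(\bar q_{k-1}-p_{k-1})\|\le2\delta_{k-1}\le\delta_k.$$

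Now let $k\in\mathcal B$. Since $k\le\kappa$, the tests (T1)–(T3) hold. B's message changes no belief. Hence $\bar q_k$ and $\bar q_{k-1}$ have the same belief marginal, and so do $p_k$ and $p_{k-1}$. The induction hypothesis and (T2) then give

$$\sum_\pi\Big|\sum_c\big(r_c^*(\pi)-r_c(\pi)\big)\Big|\le2n\delta_{k-1}.$$

For $m\ge s^2$, we have $0\le\sum_t\ln(1+tv_\pi/m_k)\le1$ for every $\pi$. It follows that $|\sum_{c,t}\Delta_{c,t}|\le2n\delta_{k-1}$. Combining this with (8) and (T3) yields

$$\sum_c\sum_t\big(e^{\Delta_{c,t}}-1-\Delta_{c,t}\big)\le4n\delta_{k-1}.$$

All terms are nonnegative. By Lemma 1, at most $O(nm_k^{2s}\delta_{k-1})$ cells have $r_c\ne r_c^*$. Each of them contributes at most $2m_k/n$ to $\|\bar q_k-\hat p_k\|$. Using (T2) again, and then (2), we obtain for large $m$

$$\|\bar q_k-p_k\|\le\delta_{k-1}+O(m_k^{2s+1}\delta_{k-1})\le m_k^{2s+2}\delta_{k-1}=\delta_k.$$

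This proves (9). On $\mathcal E$, the type $q_\kappa$ therefore satisfies the hypotheses of Lemma 2 with $\delta=\delta_K$. By (6),

$$I(Y_1;X_2)+\frac1n\sum_i\imath(Y_{1i},X_{2i},H_{\kappa,i})\le\Lambda_1+O(\delta_K)\quad\text{on }\mathcal E. \tag{10}$$

This also holds when $\kappa=0$, since then $\imath=0$.

### E. The Leakage Bound

Let $G$ consist of $\kappa$ together with A's certificates and symbols through round $\kappa$. B's view is a function of $(X_2^n,G)$. Given $x_2^n$, a value $g$ of $G$ determines the histories $h_i$ through B's strategy.

Given the whole source, the probability that $G=g$ is $\prod_ia_{h_i}(x_{1i})$ times the indicator that A's certificates and halting decisions agree with $g$. Dropping the indicator and averaging over $X_1^n$ gives

$$\Pr(G=g\mid y_1^n,x_2^n)\le\prod_i\bar a_{h_i}(x_{2i},y_{1i}). \tag{11}$$

Let $Z=\exp(O(n\log m/m))$ be the number of possible values of $\kappa$ and A's certificates. For each such value, $\prod_i\bar a_{h_i}(x_{2i})$ sums to one over A's symbols, because it is their law given $x_2^n$ in the corresponding frozen run. Hence

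$$Q(g|x_2^n)=Z^{-1}\prod_i\bar a_{h_i}(x_{2i})$$

is a probability distribution. By the nonnegativity of relative entropy and (11),

$$I(Y_1^n;G|X_2^n)\le\mathbb E\log\frac{\Pr(G|Y_1^n,X_2^n)}{Q(G|X_2^n)}\le\log Z+\mathbb E\sum_i\imath(Y_{1i},X_{2i},H_{\kappa,i}).$$

Use (10) on $\mathcal E$ and the boundedness of $\imath$ off $\mathcal E$. Uniformly over B's strategies, this gives

$$\frac1nI(Y_1^n;X_2^n,G)\le\Lambda_1+O(m^{-1/3}).$$

This is the claimed bound with $\theta=1/(3b^K)$. The certificates have $O(n\log m/m)=O(n^{1-\theta})$ bits in total.

For a general $n$, use the largest block length of the form $m^{b^K}$ that is at most $n$. Send nothing about the remaining $O(n/m)$ positions. Each of them has bounded distortion and leaks $I(Y_1;X_2)\le\Lambda_1$. Their data serve the cheater only as independent coins. ∎

## References

[1] B. Moraffah and L. Sankar, "Privacy-guaranteed two-agent interactions using information-theoretic mechanisms," arXiv:1610.00663, 2016.

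[2] L. Sankar, S. R. Rajagopalan, and H. V. Poor, "Utility-privacy tradeoffs in databases: An information-theoretic approach," *IEEE Trans. Inf. Forensics Security*, 2013.

[3] N. Ma and P. Ishwar, "The infinite-message limit of two-terminal interactive source coding," *IEEE Trans. Inf. Theory*, 2013.

[4] D. Data, G. R. Kurri, J. Ravi, and V. M. Prabhakaran, "Interactive secure function computation," arXiv:1812.03838, 2018.

[5] E. V. Belmega, L. Sankar, and H. V. Poor, "Enabling data exchange in interactive state estimation under privacy constraints," arXiv:1411.2498, 2014.

[6] O. Goldreich, S. Micali, and A. Wigderson, "How to play any mental game," in *Proc. STOC*, 1987.

[7] Y. Ishai, D. Khurana, A. Sahai, and A. Srinivasan, "Round-optimal black-box protocol compilers," in *Proc. EUROCRYPT*, 2022.

[8] M. Fitzi, S. Wolf, and J. Wullschleger, "Pseudo-signatures, broadcast, and multi-party computation from correlated randomness," in *Proc. CRYPTO*, 2004.

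[9] V. Narayanan, V. M. Prabhakaran, N. Sangwan, and S. Watanabe, "Complete characterization of broadcast and pseudo-signatures from correlations," in *Proc. EUROCRYPT*, 2023.

[10] H. K. P. Anilkumar, N. Sangwan, V. Narayanan, and V. M. Prabhakaran, "Byzantine distributed function computation," arXiv:2503.01522, 2025.

[11] M. O. Jackson and H. F. Sonnenschein, "Overcoming incentive constraints by linking decisions," *Econometrica*, 2007.

[12] L. J. Savage, "Elicitation of personal probabilities and expectations," *J. Amer. Statist. Assoc.*, 1971.

[13] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
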